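# Out of Sight, Over Budget: Risk-Bounded Steiner Trees with Streamed Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Ravi and Sinha showed that in the two-stage Steiner tree problem, a first-stage budget and a recourse budget for every scenario can all be met within a constant factor, provided they are feasible. Their algorithm keeps every scenario in memory. We study what is possible on an $n$-vertex graph when the scenarios can only be read as a stream, in adversarial order.

With one pass and at most $2^{\sqrt n}$ bits of memory, the best violation factor is $\Theta(\sqrt{\log n})$, and it is attained by storing $n$ bits. With $p$ passes and the same memory limit, the product of the first-stage and second-stage violations is $\Omega(\log^{(p)}n/\log^{(p+1)}n)$, where $\log^{(p)}$ is the $p$-fold logarithm. A constant violation therefore needs $\log^*n-O(1)$ passes. The lower bounds are unconditional and allow randomization. For each fixed $p$ we nearly match them: a deterministic algorithm with polynomial memory has first-stage violation $O(\log^{(p)}n)$ and second-stage violation $2^{O(p)}$.

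## 1. Introduction

A planner who minimizes expected cost can work with a random sample of the possible futures. A planner who promises to stay within budget in every future has a harder task, since any scenario left out may be the one that breaks the promise.

Gupta, Ravi and Sinha [14] introduced such promises into approximation algorithms for network design. They round a linear program that has separate variables for each scenario. They end by asking about computing the first stage when it is too expensive to maintain all the scenarios and their solutions. We formalize this question in the streaming model and determine, up to a lower-order factor, how much of their guarantee survives a fixed number of passes.

### 1.1. Risk-Bounded Steiner Trees

We are given a connected $n$-vertex graph with positive edge costs $c_e$, a root $r$, and a first-stage budget $B_0$. Scenario $k$ consists of terminals $S_k$ and a budget $B_k$. A *completion* of an edge set $E^0$ for scenario $k$ is a set $E^k$ such that $E^0\cup E^k$ connects $S_k$ to $r$. A scenario's inflation factor only rescales its budget, so we omit it.

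For $\alpha,\beta\ge1$, we call $E^0$ an *$(\alpha,\beta)$-solution* if $c(E^0)\le\beta B_0$ and every scenario $k$ has a completion of cost at most $\alpha B_k$. An instance is *feasible* if it has a $(1,1)$-solution. Theorem 15 of [14] finds an $(O(1),O(1))$-solution of any feasible instance.

A *$p$-pass algorithm with $s$ bits* knows the graph and $B_0$. It reads the list of scenarios $p$ times, keeps at most $s$ bits between scenarios, and finally outputs $E^0$. Logarithms are to base 2.

### 1.2. The Cost of Forgetting

Our main result is the following lower bound.

**Theorem 1** *There is an absolute constant $c_0>0$ such that the following holds for all large $n$. Let $s\le2^{\sqrt n}$ and $\log^{(p)}n\ge2$. Suppose a randomized $p$-pass algorithm with $s$ bits finds an $(\alpha,\beta)$-solution, with probability at least $2/3$, on every feasible instance with $n$ vertices and at most $(ns)^p$ scenarios. Then*
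$$\alpha\beta\ \ge\ c_0\,\frac{\log^{(p)}n}{\log^{(p+1)}n}.$$
*If $p=1$, then $\alpha\beta\ge c_0\log n$.*

Within this memory limit, the constant factor of [14] thus requires $\log^*n-O(1)$ passes. For fixed $p$ and polynomial memory, the hard instances have polynomially many scenarios. For one pass over $m$ scenarios, where $n\le m\le2^{\sqrt n}$, the bound applies even with $m/n$ bits.

### 1.3. Algorithms

For one pass, Theorem 1 gives the correct trade-off.

**Theorem 2** *For every $\alpha\ge40$, a deterministic polynomial-time one-pass algorithm with $n$ bits finds an $\big(\alpha,\,O(1+\frac{\log n}{\alpha})\big)$-solution of any feasible instance.*

Hence the best one-pass value of $\max(\alpha,\beta)$ is $\Theta(\sqrt{\log n})$. Each further pass replaces the first-stage violation by its logarithm.

**Theorem 3** *If $\log^{(p)}n\ge2$, a deterministic polynomial-time $p$-pass algorithm finds a $\big(2^{O(p)},\,O(\log^{(p)}n)\big)$-solution of any feasible instance. Its memory is polynomial in the size of the graph and independent of the number of scenarios.*

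So for fixed $p$ and any sufficiently large constant $\alpha$, the best first-stage violation with polynomial memory is $(\log^{(p)}n)^{1-o(1)}$.

### 1.4. Our Techniques

In a feasible instance, a scenario with a small budget must lie mostly near the intended solution. Every scenario is therefore a reliable hint about that solution, and the difficulty is to keep the solution hidden nonetheless.

1. For the lower bound we construct sequences of hints about a random leaf of a binary tree. Each hint is almost certainly correct, yet the wrong hints cover many incomparable nodes. A recursive search with rare backtracking hides one such system inside an exponentially deeper one. Each level of hiding defeats one pass.
2. For the upper bound we show that a tree of cost $\lambda B_0$ yields a graph of cost $O(\lambda^3B_0)$ that contains a good solution. Online covering, started from this graph, loses only $O(\log\lambda)$.

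### 1.5. Modeling Choices and Generality

The question in [14] is informal, and the streaming model is our own reading of it. The order of the scenarios is adversarial but is the same in every pass. Only $E^0$ must be output, since a completion can be computed when a scenario occurs.

The lower bound allows unlimited computation, free access to random bits, and a disconnected $E^0$. It also applies to risk-bounded single-sink network design, by setting the incremental costs to zero. Our algorithms are for Steiner trees only.

## 2. Related Work

**Two-stage network design:** The closest work is [14], and we use its critical radii and its ball-based rounding, which comes from Ravi and Salman [19]. Lemma 8 below is a form of the structural lemma of Dhamdhere, Goyal, Ravi and Singh [7]. For expected cost, boosted sampling [12, 13] obtains a constant factor from the union of randomly sampled scenarios. Scenario reduction has been studied for both stochastic [15] and robust [9] programs. We know of no earlier memory or pass lower bound for meeting risk budgets in Steiner tree problems.

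**Streaming optimization:** Assadi, Karpov and Zhang [3] prove pass lower bounds for solving linear programs exactly. Bhattacharya, Kiss and Saranurak [4] approximate covering programs in polylogarithmically many passes over the constraints. Trade-offs between passes and approximation are known for set cover [5, 8], where the stream consists of the objects to be bought. Lemma 7 adapts the round elimination method [18, 20], which Guha and McGregor [10] developed for streams.

**Online algorithms and spanners:** Our hard graphs are variants of the diamond graphs of Imase and Waxman [16]. Section 4 combines their packing argument with a threshold rule in the spirit of [11]. The multiplicative updates in Section 5 follow Alon et al. [2]. Paying for spanner edges by a potential that falls across scales, as we do in Lemma 10, is an idea from the work on light spanners [6, 17].

## 3. The lower bound

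### 3.1. Hint schemes

In a rooted binary tree, a node is *below* $\nu$ if it is $\nu$ or a descendant of $\nu$. Two nodes are *incomparable* if neither is below the other. Preorder lists a node, then its left subtree, then its right subtree.

A *$p$-round scheme of depth $h$ and error $\delta$* is defined on the complete binary tree of depth $h$. It has $t\le4^h$ *players*. Player $i$ sits at a non-root node $\nu_i$, and $\nu_1,\dots,\nu_t$ is nondecreasing in preorder. On a common probability space there are a random leaf $Z$ and, for each player, events
$$A_i^0\supseteq A_i^1\supseteq\dots\supseteq A_i^p.$$
Order the pairs $(j,i)$ lexicographically, and let $\mathcal F_{j,i}$ be generated by the events $A_{i'}^{j'}$ with $(j',i')\le(j,i)$. We require three properties.

- **Accuracy.** For $j<p$, $\ \Pr[A_i^j\text{ holds and }Z\text{ is not below }\nu_i]\le\delta\Pr[A_i^j]$.
- **Unpredictability.** For $j<p$, there is a number $q_i^j$ such that $\Pr[A_i^{j+1}\mid\mathcal F_{j,i}]=q_i^j$ on $A_i^j$.
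- **Spread.** The players for whom $A_i^p$ holds sit at pairwise incomparable nodes.

The *width* of the scheme is $\sum_i\Pr[A_i^p]$. Deleting players preserves all three properties.

**Lemma 4** *For every $h\ge1$ and $\delta\in(0,1)$ there is a one-round scheme of depth $h$, error $\delta$ and width $\delta h$.*

**Proof:** Generate $Z$ by walking down from the root, turning right independently with probability $\delta$ at each step. Put one player at every left child. Let $A_i^0$ say that $Z$ is below the parent of $\nu_i$, and let $A_i^1$ say that $Z$ is below the sibling of $\nu_i$. Accuracy is immediate.

If $i'<i$, the parent of $\nu_{i'}$ is either an ancestor of the parent of $\nu_i$ or incomparable with it. So on $A_i^0$ all earlier events are determined, and unpredictability holds with $q_i^0=\delta$. Finally, the left children skipped by the walk are pairwise incomparable, and their expected number is $\delta h$. □

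### 3.2. Hiding one scheme inside another

**Lemma 5** *Let $h\ge1/\delta\ge16$. A $p$-round scheme of depth $h$, error $\delta$ and width $w$ yields a $(p+1)$-round scheme of depth $h'=h^{6h}$, error $\delta$ and width at least $(1-1/h)w$.*

**Proof:** We embed the old tree at random in the infinite binary tree. Write $u0$ and $u1$ for the children of $u$. We use coins that show heads with probability $\varepsilon=\delta/h\ge h^{-2}$, independently of each other and of the old scheme.

For an old node $\mu$ and a new node $\nu$, the procedure $\mathrm{Explore}(\mu,\nu)$ first *visits $\nu$ in the role $\mu$*. If $\mu$ is a leaf, it returns the map $\mu\mapsto\nu$. Otherwise it repeats the following *trial*.

1. Let $u$ be the most recently visited node.
2. Run $\mathrm{Explore}(\mu0,u0)$ and toss a coin. On tails, start a new trial.
3. Run $\mathrm{Explore}(\mu1,u1)$ and toss a coin. On tails, start a new trial.
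4. Return $\mu\mapsto\nu$ together with the two maps returned in this trial.

Run Explore on the two roots, and let $\varphi$ be the map returned.

A call makes $\varepsilon^{-2}\le h^4$ trials in expectation. The expected number $N_a$ of visits for a role of height $a$ therefore satisfies $N_0=1$ and $N_a\le1+2h^4N_{a-1}$. Hence $N_h\le h^{5h}$. The parent of any visited non-root node has also been visited. By Markov's inequality, with probability at least $1-1/h$ all visited nodes have depth at most $h'$.

By induction, $\mathrm{Explore}(\mu,\nu)$ visits only nodes below $\nu$, and does so in strictly increasing preorder. Also, $\varphi$ is injective and preserves preorder, ancestry and incomparability.

The new players are the pairs $(\nu,i)$, where $\nu$ is a non-root node of depth at most $h'$ and $i$ is an old player. Player $(\nu,i)$ sits at $\nu$. We order these players by the preorder of $\nu$ and then by $i$. There are at most $2^{h'+1}4^h\le4^{h'}$ of them. Their events are
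$$\hat A^0_{\nu,i}=\{\nu\text{ is visited in the role }\nu_i\},\qquad \hat A^{j+1}_{\nu,i}=\{\varphi(\nu_i)=\nu\}\cap A_i^j\quad(0\le j\le p).$$
The new leaf $\hat Z$ is the ancestor, or the leftmost descendant, of $\varphi(Z)$ at depth $h'$. Spread and the bound on the width follow from the properties of $\varphi$.

*Accuracy.* For the events $\hat A^{j+1}$, accuracy is inherited, since $\varphi$ is independent of the old scheme and preserves ancestry.

For $\hat A^0$, suppose $\nu$ is being visited in a non-root role. At most $h$ calls enclose this one, and each will toss a coin when its current subcall returns. With probability at least $1-h\varepsilon=1-\delta$, all these coins show tails. In that case each enclosing call, from the innermost outwards, starts a new trial at a node below $\nu$. So every later visit is below $\nu$. The last trial of the outermost call comes later, and hence $\varphi(Z)$ and $\hat Z$ are below $\nu$.

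*Unpredictability for $j=0$.* Condition on the run up to the visit of $\nu$ in the role $\nu_i$. Since visits occur in preorder, this determines $\hat A^0$ for all players up to $(\nu,i)$.

We have $\varphi(\nu_i)=\nu$ exactly when the current trial of every enclosing call is its last. Suppose the path to $\nu_i$ has $a$ left turns and $b$ right turns. Then this requires $2a+b$ specified future coins to show heads. The conditional probability of $\hat A^1_{\nu,i}$ is therefore $\varepsilon^{2a+b}\Pr[A_i^0]$, whatever the run so far.

*Unpredictability for $j\ge1$.* Condition on the entire run, and suppose $\varphi(\nu_i)=\nu$. Consider a new event whose index is at most $(j,(\nu,i))$. Because $\varphi$ preserves preorder, this event is now either determined or equal to an old event of index at most $(j-1,i)$. So on $\hat A^j_{\nu,i}$ the conditional probability of $\hat A^{j+1}_{\nu,i}$ is $q_i^{j-1}$. □

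### 3.3. The hard instances

Let $n$ be large, let $\alpha,p\le\log n$, and put $\delta=1/(16\alpha)$. Fix a $p$-round scheme of error $\delta$, depth $h\le(\log n)/20$ and width $w\ge2$. It has $t\le n^{0.1}$ players.

**(1) Thinning.** Delete the players with $\Pr[A_i^p]<w/(2t)$. The remaining width $w'$ lies in $[w/2,w]$, and we now write $t$ for the remaining number of players. Intersect each $A_i^p$ with an independent *thinning coin* of success probability $1/w'$. The three properties persist, with $q_i^{p-1}$ divided by $w'$. The new probabilities $\pi_i=\Pr[A_i^p]$ satisfy
$$\sum_i\pi_i=1,\qquad \pi_i\ge\tfrac12n^{-0.1}.$$

**(2) The graph.** There are $K=\lfloor n^{0.9}\rfloor$ blocks, which share only $r$. In each block, a tree node $\nu$ of depth $a$ has a *strand*: a path starting at $r$ with $2^a$ edges of cost $2^{-a}$. The strand of the tree's root is a single edge. To form the strand of a child, place beside each edge $xy$ of the parent's strand a path $x,z,y$ through a new vertex $z$.

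Every strand costs 1 and contains all vertices of its ancestors' strands. The graph has at most $K4^h\le n$ vertices, and we pad it with unused leaves.

Let $Q(b,\nu)$ be the $2^{a-1}$ new vertices on the strand of $\nu$ in block $b$. Let $R(b,\nu)$ be the set of edges on the strands of nodes below $\nu$ in that block. These edge sets are disjoint for incomparable nodes, and for different blocks.

For $z\in Q(b,\nu)$, the edges $xz$ and $zy$ and their descendants form a piece that meets the rest of the graph only at $x$ and $y$. Any path from $z$ to $r$ has length at least $2^{-a}$ in this piece. The pieces are edge-disjoint, so
$$\text{any network connecting }Q(b,\nu)\text{ to }r\text{ has cost at least }\tfrac12\text{ in }R(b,\nu).\tag{1}$$

**(3) The scenarios.** Draw an independent sample of the scheme for each block. Let $T_i^j$ be the set of blocks in which $A_i^j$ holds. Put $M=10^4p^2t^2s$.

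The input of player $i$ is an $M$-ary tree of sets of blocks $I_i(u)$, indexed by the strings $u$ over $[M]$ of length at most $p$. To generate it, draw an independent uniform *pointer* $J_i\in[M]^p$, which is not shown to the player.

- If $u$ is the prefix of $J_i$ of length $j$, set $I_i(u)=T_i^j$.
- Any other set at depth $j+1$ is obtained from its parent by keeping each block independently with probability $q_i^j$.

Each leaf $u\in[M]^p$ gives a scenario with terminals $\bigcup_{b\in I_i(u)}Q(b,\nu_i)$ and budget $2\delta\pi_iK$. We set $B_0=3K$. The stream lists the players in order, and lists each player's leaves lexicographically. It has $tM^p\le(ns)^p$ scenarios.

**Lemma 6** *With probability $1-o(1)$, the instance is feasible and every $(\alpha,\beta)$-solution satisfies*
$$c(E^0)\le3\beta K\qquad\text{and}\qquad\sum_i\sum_{b\in T_i^p}c\big(E^0\cap R(b,\nu_i)\big)\ge K/8.\tag{2}$$

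**Proof:** Condition on the pointers. The size of $T_i^p$ is binomial with mean $\pi_iK$.

For a leaf $u\ne J_i$, the set $I_i(u)$ is an independent subsample of some $T_i^j$ with $j<p$, at rate $\pi_i/\Pr[A_i^j]$. Call a block of $I_i(u)$ *wrong* if its leaf $Z$ is not below $\nu_i$. By accuracy, the number of wrong blocks is binomial with mean at most $\delta\pi_iK$.

We have $\delta\pi_iK=\Omega(n^{0.8}/\log n)$, whereas the logarithm of the number of scenarios is $O(\sqrt n\log n)$. Chernoff bounds and a union bound give both of the following with probability $1-o(1)$:

- $\pi_iK/2\le|T_i^p|\le2\pi_iK$ for all $i$;
- every leaf $u\ne J_i$ has at most $2\delta\pi_iK$ wrong blocks.

For feasibility, buy in each block $b$ the strand of its leaf $Z$, and the strand of $\nu_i$ whenever $b\in T_i^p$. This costs at most $3K$. The scenario at $J_i$ needs no recourse. Any other scenario of player $i$ is completed within budget by buying the strand of $\nu_i$ in its wrong blocks.

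Now take an $(\alpha,\beta)$-solution and apply (1) to the scenario at $J_i$. The $i$-th term of the sum in (2) is at least
$$|T_i^p|/2-2\alpha\delta\pi_iK\ \ge\ \pi_iK/8.$$
Summing over $i$ finishes the proof. □

### 3.4. Eliminating the passes

**Lemma 7** *Suppose the output of a $p$-pass algorithm with $s$ bits satisfies (2) with probability $P$. Then some randomized rule that sees only the sets $T_i^j$ with $j<p$ satisfies (2) with probability at least $P-1/100$.*

**Proof:** For $0\le j<p$, regard the memory after player $i$'s part of pass $j+1$ as a message sent by that player at time $(j,i)$. Let $D_\tau$ be the list of all sets $T_i^j$ with $(j,i)\le\tau$. Let $X_i^j$ be the subtree of player $i$'s input below the length-$j$ prefix of $J_i$.

In a *$\tau$-protocol*, only the messages at times $\tau$ and later are sent. Everyone sees these messages, $D_\tau$, and a public random seed, and these determine the output. Player $i$ also has a private seed and the input $X_i^j$, where $j$ is the number of that player's times before $\tau$. The seeds are independent of each other and of all the variables in Section 3.3. The streaming algorithm is a $(0,1)$-protocol.

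We remove the first message $W$ of a $\tau$-protocol, where $\tau=(j,i)$. Condition throughout on $D_\tau$ and the public seed. Let $Y_1,\dots,Y_M$ be the child subtrees of $X_i^j$, and let $J$ be coordinate $j+1$ of $J_i$. Thus $Y_J=X_i^{j+1}$.

By unpredictability and the independence of the blocks, $T_i^{j+1}$ is a rate-$q_i^j$ subsample of $T_i^j$. Given this set as well, $T_i^{j+2}$ is a rate-$q_i^{j+1}$ subsample of it, and so on. Hence $Y_J$ has the same law as its siblings. It follows that $Y_1,\dots,Y_M$ are independent and identically distributed, and that $J$ is independent of them and of $W$. The mutual information therefore satisfies
$$\mathrm I(J,W;\,Y_J)=\frac1M\sum_{a=1}^M\mathrm I(W;Y_a)\le\frac sM.$$
By Pinsker's inequality, the joint law of $(J,W)$ and $Y_J$ is within total variation distance $\sqrt{s/M}$ of the product of its marginals.

In the new protocol, the pair $(J,W)$ is drawn from its marginal law using fresh public randomness. Player $i$ places $X_i^{j+1}$ in position $J$. The player then privately draws the other subtrees and the old private seed from their conditional law given $(J,W,Y_J)$, or arbitrarily if this triple has probability zero. The remaining messages are computed as before.

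In the original experiment, given $Y_J$, the block samples and the other players' inputs and seeds are independent of $J$, the sibling subtrees and player $i$'s seed. So both experiments generate all remaining variables from $(J,W,Y_J)$ by the same conditional law. The event (2) depends only on the output and the block samples. Its probability thus changes by at most $\sqrt{s/M}$.

The result is a protocol for the next time. After $pt$ such steps no message remains, and the total loss is at most $pt\sqrt{s/M}=1/100$. □

**Proof of Theorem 1:** We may assume $\alpha\le\log n$, and the hypothesis on $p$ gives $p\le\log n$. Put $\delta=1/(16\alpha)$. We first show that every $p$-round scheme of error $\delta$, depth at most $(\log n)/20$ and width $w$ forces
$$\beta\ge w/96.\tag{3}$$

This is trivial for $w<2$. Otherwise, by Lemmas 6 and 7, some rule that is independent of the thinning coins satisfies (2) with probability at least $1/2$. Condition on its output and on the block samples before thinning.

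By spread, the regions $R(b,\nu_i)$ that can still enter the sum in (2) are disjoint. Each enters with probability $1/w'\le2/w$. If $c(E^0)\le3\beta K$, the sum therefore has expectation at most $6\beta K/w$. Markov's inequality bounds the probability of (2) by $48\beta/w$, which proves (3).

For $p=1$, apply Lemma 4 with $h=\lfloor(\log n)/20\rfloor$. Then (3) gives $\alpha\beta=\Omega(\log n)$.

In general, put $L=\log^{(p)}n$. Since $\alpha\beta\ge1$, we may assume that $L$ exceeds a large absolute constant. Let $h_1$ be the largest integer with $20h_1\log h_1\le L$, so that $h_1=\Omega(L/\log L)$. If $h_1<16\alpha$, we are done.

Otherwise, start from Lemma 4 and apply Lemma 5 a total of $p-1$ times. The depths obey $h_{j+1}=h_j^{6h_j}$, and the final width is at least $\delta h_1/2$. The numbers $g_j=20h_j\log h_j$ satisfy $\log g_{j+1}\le g_j$. Hence $g_p\le\log n$, and so $h_p\le(\log n)/20$. Now (3) gives $\alpha\beta=\Omega(h_1)$. □

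## 4. One pass

From now on we work in the shortest-path metric $d$ of a feasible instance. We assume $B_0>0$, since otherwise the empty set is a solution.

Let $\mathrm{mst}(U)$ be the cost of a minimum spanning tree on $U$. For $U\ni r$, let $\mathrm{mst}(S/U)$ be the cost of a minimum spanning tree on $S$ and one extra node, which lies at distance $d(v,U)$ from each $v\in S$. If the first stage is a tree with vertex set $U$, this is the cost of a completion for $S$. It is at most twice the cost of the best completion.

**Lemma 8** *(after [7]) There is a connected subgraph $T^*$ containing $r$, with $c(T^*)\le2B_0$, for which each scenario $k$ has a completion of cost at most $2B_k$.*

**Proof:** Take a $(1,1)$-solution, and let $P_k\subseteq E^0\cup E^k$ be a tree connecting $S_k$ to $r$. Start with $T^*=\{r\}$. While some $k$ has $c(P_k\setminus T^*)>2B_k$, add $P_k$ to $T^*$. At each step, at least half the added cost lies in $E^0$. □

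**Algorithm.** Start with $U=\{r\}$. If an arriving scenario has $\mathrm{mst}(S_k/U)>\alpha B_k$, *accept* it by adding $S_k$ to $U$. At the end, output a minimum spanning tree on $U$.

**Proof of Theorem 2:** The second-stage guarantee holds because $U$ only grows. Let $X$ be the sum of the accepted budgets. Lemma 8 gives $\mathrm{mst}(U)\le4B_0+4X$, so it remains to bound $X$.

Split the completion of $T^*$ for each accepted scenario into edge-disjoint trees that touch $T^*$ and cover the terminals. Single-vertex trees are allowed. Choose a terminal $v$ in each tree as its *representative*, and let $a(v)$ be the cost of the tree. Then $d(v,T^*)\le a(v)$ and $\sum a(v)\le2X$.

List the representatives in order of arrival, with repetitions. Let $g(v)$ be the distance from $v$ to the set consisting of $r$ and the earlier representatives. A scenario can be connected by spanning the terminals of each tree and then attaching the representatives in order. Summing over accepted scenarios gives
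$$\alpha X\le2\sum a(v)+\sum g(v)\le4X+\sum g(v).$$

The representatives with $g(v)\le8a(v)$ contribute at most $16X$ to the last sum. The others are distinct vertices. Among them, consider those with $g(v)\in(R,2R]$. Their nearest vertices on $T^*$ are more than $R/2$ from each other and from $r$. So there are at most $4c(T^*)/R$ of them, and they contribute at most $16B_0$.

Such a class is empty if $R>8B_0$. The dyadic classes with $R\le B_0/n$ contribute at most $2B_0$ in total. Hence $(\alpha-20)X=O(B_0\log n)$, as required. □

## 5. Several passes

### 5.1. A separable estimate of the recourse cost

For scenario $k$, root a minimum spanning tree of $S_k\cup\{r\}$ at $r$. Let $\rho_v$ be the cost of the edge from $v$ to its parent, with $\rho_r=0$. Define
$$\Psi_k(U)=\sum_{v\in S_k}\min\{\rho_v,\,d(v,U)\}.$$

**Lemma 9** *For $U\ni r$, we have $\mathrm{mst}(S_k/U)\le\Psi_k(U)\le2\,\mathrm{mst}(S_k/U)$.*

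**Proof:** Joining each terminal to its parent or to $U$, whichever is cheaper, gives the first inequality.

By the cycle property, some tree attaining $\mathrm{mst}(S_k/U)$ uses only parent edges and edges to $U$. Delete the node $U$, and consider a component $C$ that was attached by an edge $e$. Every vertex of $C$ except the top one has its parent edge in $C$. The top vertex is within $c(C)+c_e$ of $U$. So $C$ contributes at most $2c(C)+c_e$ to $\Psi_k(U)$. □

### 5.2. A light graph of candidate edges

A general metric has no light spanner of constant stretch. The next lemma shows that it has one if a cheap set of edges may be traversed for free.

**Lemma 10** *Let $U$ be a finite metric space with $\mathrm{mst}(U)=W$, and let $\lambda\ge2^{14}$. In polynomial time we can find edge sets $F\subseteq H$ on $U$ such that:*

- *$c(F)=O(W/\lambda)$ and $c(H)=O(\lambda^2W)$;*
- *any $u,v\in U$ are joined by a walk in $H$ whose cost outside $F$ is $O(d(u,v))$.*

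**Proof:** Start with $H=T$, a minimum spanning tree. A *scale* is a power of two $L$ such that some distance lies in $(L/2,L]$. We process the scales in increasing order.

At scale $L$, choose a maximal set $N$ of points with pairwise distances above $L/8$. A point of $N$ is *heavy* if at least $\lambda$ points of $N$ lie within $50L$ of it, and *light* otherwise. Choose as *centers* a maximal set of heavy points with pairwise distances above $100L$. Add three kinds of edges to $H$.

- (a) Assign each point of $N$ within $102L$ of a center to its nearest center, and join the two. Each center $z$ is assigned $k_z\ge\lambda$ points.
- (b) Take a spanning forest of the graph joining centers at distance at most $206L$. These edges also go into $F$.
- (c) Join two light points at distance at most $2L$ if their distance in $H$ exceeded $50L$ at the start of this scale.

*Distances.* We show by induction on $d(u,v)$ that cost $816\,d(u,v)$ outside $F$ suffices. Let $L/2<d(u,v)\le L$, and pick $u',v'\in N$ within $L/8$ of $u,v$.

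If $u'$ and $v'$ are both light, they are within $50L$ in $H$. Otherwise both are assigned to centers, and these centers are connected in $F$. In either case the total cost outside $F$ is at most $204L+2\cdot816L/8=408L$.

To bound the costs, split the scales into 20 classes according to $\log L$ modulo 20, and fix one class. We view edges as line segments.

*Edges of kinds (a) and (b).* We maintain a finite cover of $T$ by sets that have diameter at most $L/100$ at the start of scale $L$. Diameters are measured in the complete graph on $U$. Initially the sets are tiny segments of $T$, with total diameter at most $W$.

Let $y$ be an assigned point. Since $T$ is connected, the sets meeting the ball of radius $L/32$ around $y$ have total diameter at least $L/32$. No set meets two such balls.

For each center $z$, merge all the sets that meet the balls of its assigned points. The merged set has diameter at most $205L$, which is small enough for the next scale of the class. The total diameter falls by at least
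$$k_zL/32-205L\ \ge\ k_zL/64.$$
Thus $\sum_L L\sum_zk_z\le64W$. So the edges of kind (a) cost $O(W)$, and those of kind (b) cost $O(W/\lambda)$.

*Edges of kind (c).* At scale $L$, choose a maximal family $\mathcal M_L$ of these edges in which endpoints of different edges are more than $50L$ apart. Since all endpoints are light, there are at most $2\lambda^2|\mathcal M_L|$ edges of kind (c) at this scale. It suffices to prove that $\sum_LL|\mathcal M_L|\le W$.

For the analysis we maintain a metric tree $\Sigma$, initially $T$, with a 1-Lipschitz map into $H$. The invariant is that at the start of scale $L$, every point of $U$ is within $H$-distance $L$ of the image of $\Sigma$. We shorten $\Sigma$ in two steps.

First, root $\Sigma$ arbitrarily. Keep only the root and the points that have a descendant at distance at least $L$. Suppose the remaining tree has $b$ branch points. Then it has at least $b$ non-root leaves, and a path of length $L$ was removed below each of them. So this step saves at least $bL$.

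Every endpoint $u$ of an edge of $\mathcal M_L$ is now within $2L$ of the image of some $u^*\in\Sigma$. At the start of the scale, all these endpoints were pairwise more than $50L$ apart in $H$. Hence the points $u^*$ are pairwise more than $46L$ apart in $\Sigma$.

Second, orient each edge $uv\in\mathcal M_L$ arbitrarily. For all but at most $b$ of these edges, no branch point lies within $20L$ of $u^*$. Process these edges in turn. Add a segment of length $6L$ between $u^*$ and $v^*$, mapped into $H$ through the edge $uv$. Then delete the interior of the first $20L$ of the old path from $u^*$ to $v^*$.

The deleted segment contains no branch point and is untouched by the other operations. So $\Sigma$ remains a tree, and the operation saves $14L$.

The two steps together save at least $L|\mathcal M_L|$. Afterwards every point of $U$ is within $22L$ of the image, which restores the invariant for the next scale of the class. The total saving is at most $W$. □

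### 5.3. Gaining a logarithm in one pass

**Lemma 11** *Let $\alpha\ge32$ and $\lambda\ge2^{14}$. Suppose we know a set $U\ni r$ with $\mathrm{mst}(U)\le\lambda B_0$ and $\Psi_k(U)\le\alpha B_k$ for all $k$. In one more pass we can find $U'\ni r$ with $\mathrm{mst}(U')=O(B_0\log\lambda)$ and $\Psi_k(U')\le64\alpha B_k$ for all $k$.*

**Proof:** Build $H$ from $U$ by Lemma 10, so that $c(H)=O(\lambda^3B_0)$.

**(1) A good tree inside $H$.** For each vertex $z$ of $T^*$, put $g(z)=d(z,U)$. Scan these vertices in nondecreasing order of $g$, starting with $r$. Select $z$ if $d(z,z')>g(z)+g(z')$ for every $z'$ already selected. Let $Y$ contain a nearest point of $U$ for each selected vertex.

The balls of radius $g(z)$ around selected vertices are disjoint. Each contains length at least $g(z)$ of $T^*$, because $g(z)\le d(z,r)$. So $Y$ can be connected at cost at most $2c(T^*)\le4B_0$. By Lemma 10, and since $c(F)=O(B_0)$, some tree $T'\subseteq H$ of cost $O(B_0)$ contains $Y$.

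Every vertex $z$ of $T^*$ has $d(z,Y)\le3g(z)$. Hence $d(v,Y)\le4d(v,T^*)+3d(v,U)$ for all $v$. Lemmas 8 and 9 give $\Psi_k(V(T^*))\le8B_k$, and therefore
$$\Psi_k(Y)\le(32+3\alpha)B_k\le4\alpha B_k.\tag{4}$$
The set $Y$ and the tree $T'$ are used only in the analysis.

**(2) The pass.** Keep weights $x_e$ on $H$, initially $\lambda^{-3}$. Let the *critical radius* $\gamma(v)$ be the least radius for which every cut separating the closed ball around $v$ from $r$ has weight at least 1. The condition is vacuous once the ball contains $r$. These radii can be found by minimum cut computations.

When scenario $k$ arrives, put $a_v=\min\{\rho_v,\gamma(v)\}$ for $v\in S_k$. While $\sum_va_v>16\alpha B_k$, perform the following update and recompute the $a_v$.

For each $v$ with $a_v>0$, find a cut $C_v$ of weight less than 1 that separates the ball of radius $a_v/2$ around $v$ from $r$. Then set
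$$f_e=\frac{\sum_{v:\,e\in C_v}a_v}{\sum_va_v},\qquad \eta=\min_{e:\,f_e>0}\frac{c_e}{f_e},\qquad x_e\leftarrow x_e\Big(1+\frac{\eta f_e}{c_e}\Big).$$

By (4), the terminals with $d(v,Y)>a_v/2$ have total $a_v$ at most $8\alpha B_k$. For each of the others, $T'$ crosses $C_v$. So $\sum_{e\in T'}f_e\ge1/2$. Also, $\sum_ef_ex_e<1$ before the update.

An update therefore increases $\sum_ec_ex_e$ by at most $\eta$. Since $\ln(1+y)\ge y/2$ on $[0,1]$, it increases $\sum_{e\in T'}c_e\ln x_e$ by at least $\eta/4$. Only weights below 1 change, so all weights stay at most 2. It follows that at the end of the pass
$$\sum_ec_ex_e\le O(B_0)+4c(T')\ln(2\lambda^3)=O(B_0\log\lambda).$$

Each update doubles some weight. So there are $O(n^2\log\lambda)$ updates in all, and the weights have polynomial bit length. The radii never increase, so at the end every scenario satisfies
$$\sum_{v\in S_k}\min\{\rho_v,\gamma(v)\}\le16\alpha B_k.$$

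**(3) Rounding.** Scan all vertices in nondecreasing order of $\gamma$, starting with $r$. Put $v$ in $U'$ if $d(u,v)>2\gamma(u)+2\gamma(v)$ for every $u$ already there. Then $d(v,U')\le4\gamma(v)$ for all $v$, which gives $\Psi_k(U')\le64\alpha B_k$.

Contract the disjoint balls of radius $\gamma(u)$, for $u\in U'$, into terminals. Now $x$ is feasible for the undirected cut relaxation of Steiner tree, whose integrality gap is at most 2 [1]. Doubling a resulting tree gives paths that connect the balls and have total cost at most $4\sum_ec_ex_e$.

A path between the balls of distinct $u,v\in U'$ costs at least $d(u,v)-\gamma(u)-\gamma(v)\ge d(u,v)/2$. Hence $\mathrm{mst}(U')\le8\sum_ec_ex_e$. □

**Proof of Theorem 3:** In the first pass, run the algorithm of Section 4 with threshold 40. By Lemma 9, its output meets the hypotheses of Lemma 11 with $\alpha_1=80$ and $\lambda_1=O(\log n)$.

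Each later pass gives $\alpha_{j+1}=64\alpha_j$ and $\lambda_{j+1}=C\log\lambda_j$, for an absolute constant $C\ge2^{14}$. By induction, $\lambda_j\le C'\log^{(j)}n$ for all $j\le p$, where $C'$ is a large absolute constant with $C'\ge C(1+\log C')$. Output a minimum spanning tree on the final set. Lemma 9 bounds the cost of each completion by $\alpha_pB_k=2^{O(p)}B_k$. □

## 6. Future work

For fixed $p\ge2$ and large constant $\alpha$, our bounds differ by a factor of $\log^{(p+1)}n$. This factor enters through the choice $\varepsilon=\delta/h$ in Lemma 5, and we do not know which bound is correct.

With $\log^*n$ passes, Theorem 3 gives a constant first-stage violation and a second-stage violation of $2^{O(\log^*n)}$. It remains open whether $O(\log^*n)$ passes can make both constant. Our lower bound also depends on the order of the stream, and randomly ordered scenarios may be easier.
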